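# Master Algorithms for Active Experts Problems with Regret Linear in the Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a master algorithm for reactive environments with three properties: (a) it needs only bandit feedback, and the losses may be arbitrary time-varying functions of a hidden state; (b) it competes with countably many experts, which may have unbounded memory of the play; and (c) its regret is *linear* in an expert's complexity, where earlier universal masters pay an exponential. The opponent may be any unknown stochastic finite-state machine, and its state need not be identifiable. The regret grows like $T^{2/3+o(1)}$. The exponent is independent of the opponent and is optimal even against Tit-for-Tat. The proof shows that machines with similar visible behavior have hidden-state distributions of subpolynomial approximate rank. With all programs as experts, we obtain a (computationally infeasible) universal master whose regret is linear in program length.

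## 1. Introduction

A master algorithm plays a repeated game with the help of a class of experts and tries to do nearly as well as the best of them. If the environment ignores the master's moves, large classes are cheap. Even with bandit feedback, the regret depends on the number $N$ of experts only through $\ln N$ [3].

In an *active experts problem* the environment reacts, as Tit-for-Tat does in the prisoner's dilemma. De Farias and Megiddo [2] gave asymptotic guarantees for this case. Poland and Hutter [1] obtained regret $O(T^{9/10})$ by handing control to one expert for periods of growing length, and they admitted all programs as experts. Their bound is exponential in the length of the competing program. They identify this as its main defect: a strategy of 500 bits is already out of reach.

Later work improved the rate. Against adversaries of bounded memory, $N$ experts treated as bandit arms have minimax policy regret $\tilde\Theta(N^{1/3}T^{2/3})$ [4, 5]. This is still exponential in the complexity $\ln N$. Applying [3] to whole periods costs an exponential of the period length and gives only regret of order $T/\ln T$.

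Adversarial losses have been studied for Markov decision processes with visible states [7], also with $\ln N$ dependence under full information [8]. For hidden states, the bounds in [9, 10, 11] assume a fixed reward function and observations that reveal the state. Even-Dar, Kakade and Mansour [6] drop the second assumption at a cost exponential in a horizon parameter. Sekhari et al. [12] obtain $\ln N$ dependence for fixed rewards and memoryless policies, with the horizon raised to a power that grows with the rank of the process.

This paper removes the exponential for all finite-state opponents and adversarial losses. We construct one master whose expected regret against each expert $i$ is at most
$$3(k^i+D^i)\,T^{2/3}+T^{2/3+o(1)}+C .$$
Here $k^i$ is the expert's complexity, $D^i$ is its recovery time, and $C$ depends only on the opponent. Some restriction on the environment is necessary: the exponential returns if a two-state opponent may change its law over time.

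The difficulty is that the environment cannot be learned. The losses change in every round, and they may depend on parts of the machine which its moves never reveal. So we learn only the visible behavior, and only coarsely. Our main technical result says that the remaining uncertainty is almost linear, of dimension $T^{o(1)}$. Following one expert then yields loss estimates for all experts.

We borrow periods and the universal class from [1], approximate resets from [6], maximal-volume bases from [17], least-squares loss estimates for experts from [16], and optimistic bias from [3]. The rank theorem uses a bound for branching programs due to Steinke, Vadhan and Wan [13], which builds on [14, 15].

Section 2 gives the setup and the algorithm. Section 3 bounds the regret, using the rank theorem proved in Section 4. Section 5 contains the universal master and the lower bounds, and Section 6 discusses limitations.

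## 2. The Algorithm

Fix finite sets $\mathcal A$ of our moves and $\mathcal O$ of the opponent's moves. All constants may depend on these sets. The *opponent* has finitely many hidden states. It is given by unknown nonnegative matrices $A_{ao}$ such that $\sum_oA_{ao}$ is stochastic for every $a$.

In round $t$ we play $a_t$. The opponent answers $o_t$ and moves to state $s_t$ with probability $A_{a_to_t}(s_{t-1},s_t)$. We see $o_t$ and our loss $\ell_t(a_t,o_t,s_t)\in[0,1]$. The *tables* $\ell_1,\ell_2,\ldots$ are arbitrary, unknown and fixed in advance.

An *expert* maps words $a_1o_1\ldots a_to_t$ to moves. It may also read side information that is fixed in advance and shown round by round. It does not read the losses. The master may evaluate experts on hypothetical words. There are countably many experts, with prior weights $w^i>0$, $\sum_iw^i\le1$, and complexities $k^i=-\ln w^i$.

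Let $L^i_t$ be the expected loss in the first $t$ rounds *if expert $i$ plays from the start*. Our regret is our expected loss minus $L^i_T$. It cannot be small if early mistakes are irreparable. We therefore define the *recovery time* $D^i\in[0,\infty]$, a quantitative form of the flexibility in [2]. It is the least number such that, from any word and state that can occur at any time $t$, following $i$ for any number $m$ of rounds has expected loss at most
$$L^i_{t+m}-L^i_t+D^i.$$
For example, "always cooperate" has $D^i\le1$ against Tit-for-Tat.

Under uniformly random moves the hidden state is a Markov chain. No move leads out of a recurrent class of this chain. The opponent has *size $S$* if the integer $S$ bounds each of the following:

- the number of states;
- the expected time for this chain to enter a recurrent class, from any state;
- its expected hitting and return times within each recurrent class.

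Every opponent has some finite size. Until Section 5, we are given $S$, a horizon $T$ and a number $\varepsilon\in(0,\frac13]$. Put $r=\lceil T^\varepsilon\rceil$.

**Plans and models.** A *plan of depth $m$* is a decision tree of depth at most $m$. Each inner node prescribes a move and branches on the answer. We identify a plan $\pi$ with the set of words at its leaves. For a word $h$, let $A_h$ be the product of its matrices, with $A_h=I$ for the empty word. Then $\sum_{h\in\pi}A_h$ is stochastic.

A *model* $\theta=(A,p)$ consists of an opponent's matrices on states $1,\ldots,S'$, where $S'\le S$, and a probability row vector $p$ with all entries at least $1/S$. A *statistic of depth $m$* is a function
$$f(\theta)=\sum_{h\in\pi}xA_hg_h .$$
Here $\pi$ is a plan of depth $m$, the $g_h\in[-1,1]^S$ are fixed column vectors, and $x$ is either $p$ or a fixed coordinate vector $e_s$. Missing states are padded with zeros.

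A *test* is a statistic with $x=p$ and each $g_h=\pm\mathbf 1$, where $\mathbf 1$ is the all-ones column. We run a test by executing $\pi$ and recording the sign at the leaf. The *visible distance* of two models is their largest difference on a test of depth $m$:
$$d_m(\theta,\theta')=\max_\pi\sum_{h\in\pi}|pA_h\mathbf 1-p'A'_h\mathbf 1|.$$

Theorem 12 establishes the following property for all large $T$.

> **(R)** Let $1\le m\le T$, and let $\Theta$ be a set of models with $d_{\lfloor m/2\rfloor}$-diameter at most $1/r$. Then there is a map $\psi:\Theta\to\mathbb R^r$ such that each statistic $f$ of depth $m$ has a *coefficient vector* $\phi_f$ with $|f-\langle\phi_f,\psi\rangle|\le T^{-2}$ on $\Theta$.

The hypothesis concerns only visible behavior. The conclusion also covers hidden states, and it reaches twice the depth.

Our algorithm, "Probe, then Follow" (*PtF*), has a period length $n\in\mathbb N$ and a learning rate $\eta$ with $1/T\le\eta\le1/(2n)$. A *reset* consists of $\lceil\log_2T\rceil$ stretches of random moves, whose lengths are independent and uniform on $\{0,\ldots,4S-1\}$.

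> **Figure 1: Probe.**
> Play random moves for $2S\lceil\log_2T\rceil$ rounds. Let $\Theta$ be the set of all models.
> For $m=1,2,4,\ldots$, as long as $m<2n$:
> 1. Take coefficient vectors from (R) for $\Theta$ and $m$. Among those of the tests, select a basis of their span with maximal volume.
> 2. Run each selected test $r^5$ times, each time after a reset, and average the outcomes.
> 3. Delete from $\Theta$ every model which misses one of the averages by more than $1/(4r^2)$.

If $\Theta$ becomes empty, we play arbitrarily. The last value of $m$ is at least $n$, and we keep the coefficient vectors of that stage.

The remaining time is divided into periods of $n$ rounds. In a given period, expert $i$ prescribes a plan of depth $n$. Fix $t\le n$ and a tuple $(s,a,o,s')$. Consider the probability, starting in $s$, that round $t$ of this plan shows $(a,o)$ and ends in $s'$. This is a statistic. Concatenating the coefficient vectors over all tuples gives a *feature vector*
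$$\phi^i_t\in\mathbb R^R,\qquad R=rS^2|\mathcal A||\mathcal O|.$$
The features are needed only after the period, when its side information is known.

> **Figure 2: Follow.** In period $j=1,2,\ldots$:
> 1. Draw an expert $I$ from $q^i_j\propto w^i\exp(-\eta\sum_{l<j}\hat y^i_l)$. Follow it for $n$ rounds and observe the losses $c_1,\ldots,c_n$.
> 2. Let $\Sigma_t^+$ be the pseudoinverse of $\Sigma_t=\sum_iq^i_j\phi^i_t\phi^{i\top}_t$, and put
> $$X^i=\sum_{t\le n}\phi_t^{i\top}\Sigma_t^+\phi^I_t\,c_t,\qquad v^i=n\sum_{t\le n}\phi_t^{i\top}\Sigma_t^+\phi^i_t .$$
> 3. If $\eta v^i>n$, set $\hat y^i_j=0$. Otherwise clip $X^i$ to $[-\frac1{2\eta},\frac1{2\eta}]$ and subtract $\eta v^i$ to obtain $\hat y^i_j$.

## 3. Analysis for Small Rank

In this section we use (R) and take $T$ large in terms of $S$ and $\varepsilon$. Let $\mathbf E_j$ denote expectation given everything before period $j$, including the hidden state. Let $y^i_j\in[0,n]$ be the conditional expected loss of that period if $i$ is followed. The analysis runs along the chain
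$$\mathbf EL^{PtF}\lesssim\mathbf E\sum_j\langle q_j,y_j\rangle\lesssim\mathbf E\sum_j\langle q_j,\hat y_j\rangle\lesssim\mathbf E\sum_j\hat y^i_j\lesssim\mathbf E\sum_jy^i_j\lesssim L^i,$$
where each step costs an additive term.

**Lemma 1** $[L^{PtF}\lesssim\sum\langle q,y\rangle]$. *Probing is well defined and takes at most $nr^7$ rounds. With probability at least $1-2/T$ it succeeds, in the following sense. The initial random play ends in a recurrent class, and the model $\theta^*$ formed by this class and its stationary distribution $p^*$ is never deleted.*

**Proof.** We have $d_0=0$, so (R) applies for $m=1$. Suppose it applies at stage $m$. By Cramer's rule and maximal volume, every test's coefficient vector is a combination of the at most $r$ selected ones with coefficients in $[-1,1]$. Two surviving models therefore satisfy
$$d_m\le r\cdot\frac1{2r^2}+2(r+1)T^{-2}\le\frac1r .$$
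So (R) applies at the next stage. The total duration is $O(r^6(n+S\log^2T))$, which is at most $nr^7$.

By Markov's inequality, each stretch of $2S$ random rounds ends in a recurrent class with probability at least $\frac12$. Hence the initial play fails with probability at most $1/T$. The entries of $p^*$ are reciprocals of expected return times, so $\theta^*$ is a model.

Next consider random play from any state of the class. Let $\sigma$ be the hitting time of an independent target drawn from $p^*$. Then $\mathbf E\sigma\le S$, and the chain is stationary from time $\sigma$ on. The numbers of visits to any set during $[0,4S)$ and during $[\sigma,\sigma+4S)$ differ by at most $\sigma$. So one stretch of a reset ends within total variation $\frac14$ of $p^*$. Each stretch therefore contracts total variation by a factor $\frac12$, and a full reset ends within $1/T$ of $p^*$.

Each outcome of a test $f$ thus has conditional mean within $2/T\le1/(8r^2)$ of $f(\theta^*)$. By the Azuma–Hoeffding inequality, the average misses $f(\theta^*)$ by more than $1/(4r^2)$ with probability at most $2e^{-r/128}$. There are at most $r\log_2(2T)$ averages, so these probabilities sum to at most $1/T$. □

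**Lemma 2** $[y\approx\hat y]$. *After successful probing, we have $\sum_iq^i_jv^i\le n^2R$ in every period. Moreover, for every $i$,*
$$|\eta\hat y^i_j|\le1,\qquad \mathbf E_j(\hat y_j^i)^2\le3v^i,$$
$$y^i_j-2\eta v^i-\tfrac{2R}T\le\mathbf E_j\hat y^i_j\le y^i_j+\tfrac{2R}T .$$

**Proof.** The first claim holds because $\operatorname{tr}(\Sigma_t^+\Sigma_t)\le R$. The others are immediate if $\eta v^i>n$, so assume $\eta v^i\le n$.

Given the starting state and the tables, (R) shows that
$$\mathbf E_j[c_t\mid I=i']=\langle\phi^{i'}_t,u_t\rangle+e^{i'}_t,\qquad|e^{i'}_t|\le RT^{-2},$$
for a vector $u_t$ that does not depend on the expert $i'$. Since $q^i_j>0$, the vector $\phi^i_t$ lies in the range of $\Sigma_t$. Also
$$\mathbf E_j(\phi_t^{i\top}\Sigma_t^+\phi_t^I)^2=\phi_t^{i\top}\Sigma_t^+\phi_t^i.$$
Cauchy–Schwarz now gives
$$\mathbf E_j(X^i)^2\le v^i,\qquad|\mathbf E_jX^i-y^i_j|\le RT^{-2}(n+\sqrt{v^i})\le 2R/T .$$
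Clipping changes a number $x$ by at most $\eta x^2/2$, which yields the bounds on $\mathbf E_j\hat y^i_j$. Finally, $|\eta\hat y^i_j|\le\frac12+\eta n\le1$ and $\mathbf E_j(\hat y^i_j)^2\le2v^i+2(\eta v^i)^2\le3v^i$. □

The next step is the usual one for exponential weights.

**Lemma 3** $[\sum\langle q,\hat y\rangle\lesssim\sum\hat y^i]$. *For every $i$ and any number of periods,*
$$\sum_j\langle q_j,\hat y_j\rangle\le\sum_j\hat y^i_j+\frac{k^i}\eta+\eta\sum_j\langle q_j,\hat y_j^2\rangle .$$

**Proof.** We have $e^{-x}\le1-x+x^2$ for $|x|\le1$. So in period $j$ the logarithm of the total weight grows by at most $-\eta\langle q_j,\hat y_j\rangle+\eta^2\langle q_j,\hat y_j^2\rangle$. It starts at or below $0$ and ends at or above $-k^i-\eta\sum_j\hat y^i_j$. □

**Lemma 4** $[\sum y^i\lesssim L^i]$. *For the periods contained in rounds $t_0+1,\ldots,t_0+t$, we have $\sum_jy^i_j\le L^i_{t_0+t}-L^i_{t_0}+D^it/n$.*

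**Proof.** Apply the definition of $D^i$ to each period, and use that $L^i$ is nondecreasing. □

**Theorem 5** [*PtF* against a finite-state opponent]. *There is $T_0(S,\varepsilon)$ such that the following holds for $T\ge T_0$, every opponent of size $S$, all tables and every expert $i$. If PtF is started after any $t_0$ rounds of play, its expected loss in the next $t\le T$ rounds is at most*
$$L^i_{t_0+t}-L^i_{t_0}+\frac{k^i}\eta+\frac{D^iT}n+r^8\eta nT .$$

**Proof.** Probing, its possible failure, and an incomplete last period together cost at most $nr^7+2+n$. Condition on a successful outcome of probing. Period $j$ has conditional expected loss $\langle q_j,y_j\rangle$. By Lemmas 2 and 3, the complete periods have expected loss at most
$$\mathbf E\sum_jy^i_j+k^i/\eta+5R\eta nT+4R.$$
Apply Lemma 4. Since $\eta T\ge1$ and $R=O(r)$, the remaining terms sum to at most $r^8\eta nT$ for large $T$. □

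**Corollary 6.** *For $N\ge2$ experts with uniform prior and $T\ge\max\{T_0,8\ln N\}$, suitable $n$ and $\eta$ give regret at most*
$$(1+2D^i+\lceil T^\varepsilon\rceil^8)\,(\ln N)^{1/3}T^{2/3}.$$

**Proof.** Take $n=\lfloor(T/\ln N)^{1/3}\rfloor$ and $\eta=(\ln N/T)^{2/3}$. □

## 4. Arbitrary Finite-State Opponents Have Small Rank

We now prove (R), without using Section 3. The letter $C$ denotes constants that depend only on $S,|\mathcal A|,|\mathcal O|$ and may change from line to line. Inequalities and absolute values of matrices are entrywise. Matrices act on row vectors from the right.

For a family of matrices or column vectors indexed by the words of a plan, put
$$\|X\|_\pi=\max_s\sum_{h\in\pi}\sum_{s'}|X_h(s,s')| .$$
Then $\|A\|_\pi=1$. If a plan is cut into consecutive parts, the norm of a product family is at most the product of the largest norms of its parts. This remains true when later parts depend on earlier words.

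Let $\Delta_m(A,A')$ be the maximum of $\|A-A'\|_\pi$ over plans of depth $m$. Unlike $d_m$, this distance sees the initial and final hidden states. By telescoping, it is subadditive in $m$.

We will divide $\Theta$ into few cells and show within each cell:
$$d\text{ small}\ \Rightarrow\ \text{aligned}\ \Rightarrow\ \Delta\text{ small}\ \Rightarrow\ \text{low degree}.$$

Call two models on the same states *$(\tau,m)$-aligned* if there is a subspace $V\ni p$, with orthogonal projection $Q$ and $Q^\perp=I-Q$, such that all plans of depth $m$ satisfy
$$\|QAQ^\perp\|_\pi\le\tau,\qquad\|QA'Q^\perp\|_\pi\le\tau,\qquad\|Q(A'-A)\mathbf 1\|_\pi\le\tau. \tag{1}$$
Thus both models nearly preserve $V$, and they nearly agree on the visible future of its elements. This is an approximate form of the reachable subspace of linear realization theory.

**Lemma 7** [$d$ small $\Rightarrow$ aligned]. *Let $0<\tau\le\frac12$, and let $\Theta$ have $d_{Sm}$-diameter at most $\tau^S$. Then $\Theta$ splits into at most $\tau^{-C}$ cells in which any two models are $(C\tau,m)$-aligned.*

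**Proof.** Fix a reference model $\bar\theta\in\Theta$, and consider any $\theta\in\Theta$. Call a vector *$(M,j)$-reachable* if it is a linear combination, with absolute coefficients summing to at most $M$, of vectors $\sum_{h\in\pi}g_hpA_h$. Here each $\pi$ has depth $jm$ and the $g_h\in[-1,1]$ are scalars.

We construct orthonormal vectors, beginning with $x_1=p/\|p\|_2$, which is $(\sqrt S,0)$-reachable. Suppose $x_1,\ldots,x_j$ are $(M,j-1)$-reachable. Look for a vector
$$y=\sum_{h\in\pi}g_hx_lA_h,\qquad l\le j,\quad\pi\text{ of depth }m,\quad|g_h|\le1,$$
at Euclidean distance more than $\tau$ from their span. If one exists, let $x_{j+1}$ be its normalized component orthogonal to the span. The vector $y$ is $(M,j)$-reachable and $\|y\|_2\le\sqrt S$. Hence $x_{j+1}$ is $((1+S)M/\tau,j)$-reachable.

The process stops with at most $S$ vectors, all $(C\tau^{1-S},S-1)$-reachable. Let $V$ be their span. Taking $g_h$ to be the sign of a fixed coordinate of $x_lA_hQ^\perp$ shows that $\|QAQ^\perp\|_\pi\le C\tau$.

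Let $\bar x_l$ be the linear combination that defines $x_l$, evaluated in $\bar\theta$. Then $\|\bar x_l\|_1\le C\tau^{1-S}$. For every plan of depth $m$,
$$\sum_{h\in\pi}|x_lA_h\mathbf 1-\bar x_l\bar A_h\mathbf 1|\le C\tau^{1-S}d_{Sm}(\theta,\bar\theta)\le C\tau. \tag{2}$$

Classify $\theta$ by its number of states, by $\dim V$, and by the coordinates of all $x_l$ and $\bar x_l$ rounded down to multiples of $\tau$. This gives at most $\tau^{-C}$ cells. For two models in one cell, the projections differ by at most $C\tau$ in each entry, which gives the second bound in (1) with $C\tau$. The third follows from (2) for both models, because $\|x_l-x'_l\|_1$ and $\|\bar x_l-\bar x'_l\|_1$ are at most $S\tau$. □

In a product of $b$ matrices, small perturbations can in general add up by a factor $b$. For nonnegative matrices and invisible perturbations, the factor is only polylogarithmic. We derive this from the following result. A *branching program of width $W$* reads its input bits once, in order, and updates one of $W$ states by a rule that may depend on the position.

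> **Fact** [13, Theorem 1.5]. If $f:\{\pm1\}^l\to\{0,1\}$, $l\ge2$, is computed by a branching program of width $W\ge 2$, then $\sum_i|\mathbf E[z_if(z)]|\le C_W(\log l)^{W-2}$ for uniform $z$, where $C_W$ depends only on $W$.

By averaging, the same bound holds for the acceptance probability of a program with random transitions. To obtain such a program from an invariant cone, we use an idea of Heller [18].

**Lemma 8** [invisible perturbations grow slowly]. *Let $p$ be as in a model, let $V\ni p$ be a subspace, and let $b\ge2$. For $i\le b$, let $B_i>0$ and $|F_i|\le B_i$ be matrices that map $V$ into $V$. Put*
$$B=B_1\cdots B_b,\qquad\beta_i=B_{i+1}\cdots B_b\mathbf 1,\qquad Y=\sum_iB_1\cdots B_{i-1}F_iB_{i+1}\cdots B_b .$$
*Assume that $|xF_i\beta_i|\le x\beta_{i-1}/b$ for all $i$ and all nonnegative $x\in V$. Assume also that every entry of $B$ is at least $\mu\,pB\mathbf 1$, where $0<\mu\le1$. Then*
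$$|Y|\le C\ln^C(2b/\mu)\,B.$$

**Proof.** Fix an entry $(s,s')$. The cone
$$\mathcal K=\{(x,y):x,y\ge0,\ x+y\in V\}$$
is the intersection of a subspace with an orthant. It is generated by its extreme rays, and each of these is determined by its support. So there are at most $4^S$ of them.

For $z_i=\pm1$, the matrix $(B_i+z_iF_i)/(1+1/b)$, acting on both components, maps $\mathcal K$ into itself. In layer $i$, normalize the generators of the rays by $(x+y)\beta_i=1$. By assumption, the image of a generator of layer $i-1$ is a nonnegative combination of generators of layer $i$ with total coefficient at most $1$. Use these coefficients as transition probabilities, and send the remaining probability to an absorbing rejecting state.

Draw the initial generator from a decomposition of $(p(s)e_s,\ p-p(s)e_s)/p\beta_0$. In a final generator $(x,y)$, accept with probability $x(s')\le1$. This program accepts with probability
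$$f(z)=c\,\Big[\prod_i(B_i+z_iF_i)\Big](s,s'),\qquad c=\frac{p(s)}{(1+1/b)^b\,p\beta_0}.$$
Its mean is $\bar f=cB(s,s')\ge\mu/(eS)$, and $\sum_i\mathbf E[z_if]=cY(s,s')$.

Run $M=\lfloor1/\bar f\rfloor$ independent copies in succession on disjoint inputs, and accept if all of them reject. This needs width at most $4^S+2$. The Fact gives
$$M(1-\bar f)^{M-1}c\,|Y(s,s')|\le C\ln^C(2Mb).$$
Now use $M(1-\bar f)^{M-1}\ge1/(2e\bar f)$ and $M\le eS/\mu$. □

Let $\theta,\theta'$ be models on the same states whose matrices $A_{ao},A'_{ao}$ are all positive. For a starting state $s$ and a plan, draw $(h,s')$ with probability $A_h(s,s')$ and put
$$\rho=A'_h(s,s')/A_h(s,s').$$
Call the pair *$G$-close at depth $m$* if $\mathbf Ee^{|\ln\rho|/G}\le2$ for all $s$ and all plans of depth $m$.

We note two consequences for $G\le\frac12$. Write $X=|\ln\rho|/G$ and $E_h=A'_h-A_h$. By convexity, $|\rho-1|\le e^{GX}-1\le G(e^X-1)$, and so
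$$\Delta_m(A,A')\le G. \tag{3}$$
Next let $0<\omega\le1/G$. If $X\le\omega$, then $|\rho-1|\le2\omega G$. Otherwise $|\rho-1|\le2Ge^{X/2}\le2Ge^{X-\omega/2}$. Hence
$$Z_h:=(|E_h|-2\omega GA_h)_+\quad\text{satisfies}\quad\|Z\|_\pi\le4Ge^{-\omega/2}. \tag{4}$$

**Lemma 9** [closeness extends on typical words]. *There are constants $C$ and $b_0$, depending only on $S,|\mathcal A|,|\mathcal O|$, such that the following holds for integers $b\ge b_0$. Let a pair as above be $(\tau,m)$-aligned and $G$-close at depth $m_0$, where $b^{100}\tau\le G\le b^{-100}$. Then, for every starting state and every plan of depth $\min\{bm_0,m\}$,*
$$\mathbf P\big[\,|\ln\rho|>G\ln^Cb\,\big]\le b^{-6}.$$

**Proof.** Put $\omega=200\ln b$, $\lambda=b^{-9}$ and $\nu=b^{-20}$. Cut each word into $b$ pieces $h_1,\ldots,h_b$ of length $m_0$, the last ones possibly shorter or empty. Write $A_i,A'_i,E_i,Z_i$ for the matrices of $h_i$, and put $P_{ij}=pA_i\cdots A_j\mathbf 1$.

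*Step 1: typical words.* Call $h$ *typical* if for all $i\le j$:

- the entries of $Z_i$, $QA_iQ^\perp$ and $QE_iQ^\perp$ have absolute value at most $b^{-40}GP_{ii}$;
- the entries of $QE_iA_{i+1}\cdots A_j\mathbf 1$ have absolute value at most $b^{-40}GP_{ij}$.

Given $h_1,\ldots,h_{i-1}$, each of these families has norm at most $Cb^{-100}G$. For the first three this follows from (1) and (4). For the last, abbreviate $A_*=A_{i+1}\cdots A_j$ and apply (1) to
$$QE_iA_*\mathbf 1=Q(A'_iA'_*-A_iA_*)\mathbf 1-QA'_i(Q+Q^\perp)(A'_*-A_*)\mathbf 1 .$$

Every state distribution is at most $Sp$. So the conditional probability of $h_i\ldots h_j$ is at most $SP_{ij}$. By Markov's inequality, each condition fails with probability at most $Cb^{-60}$. Thus $h$ is typical with probability at least $1-b^{-7}$.

*Step 2: smoothing.* Let $J=\mathbf 1p$ and $U=I+\lambda J$. Put $\tilde A_i=UA_iU$ and $\tilde E_i=UE_iU$. Every entry of $\tilde A_i$ is at least $\lambda^2P_{ii}/S$. Since $p\in V$, we have $QU=QUQ$ and $UQ^\perp=Q^\perp$. For typical $h$ it follows that
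$$|\tilde E_i|\le3\omega G\tilde A_i,\qquad|Q\tilde A_iQ^\perp|\le\nu G\tilde A_i,\qquad|Q\tilde E_iQ^\perp|\le\nu G\tilde A_i. \tag{5}$$

Let $\tilde\beta_i=\tilde A_{i+1}\cdots\tilde A_b\mathbf 1$. Expand all factors $U$ in $U\tilde\beta_i$ and cut each term at its first $J$. This shows that $U\tilde\beta_i$ is a nonnegative combination of the vectors $A_{i+1}\cdots A_j\mathbf 1$ with $i\le j\le b$. For nonnegative $x\in V$ we have $xU\in V$, so typicality gives
$$|x\tilde E_i\tilde\beta_i|\le2\|x\|_1b^{-40}G\,pA_iU\tilde\beta_i.$$
On the other hand, $x\tilde\beta_{i-1}\ge\lambda\|x\|_1\,pA_iU\tilde\beta_i$. Therefore
$$|x\tilde E_i\tilde\beta_i|\le\nu G\,x\tilde\beta_{i-1}. \tag{6}$$

*Step 3: applying Lemma 8.* For typical $h$, put
$$B_i=\tilde A_i-Q\tilde A_iQ^\perp,\qquad F_i=\frac{\tilde E_i-Q\tilde E_iQ^\perp}{8\omega G}.$$
These matrices map $V$ into $V$. By (5), we have $|B_i-\tilde A_i|\le\nu\tilde A_i$ and $|F_i|\le\tilde A_i/2\le B_i$. Products of the $B_i$ agree entrywise with the corresponding products of the $\tilde A_i$ up to factors $1\pm2b\nu$. Together with (5) and (6), this gives
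$$|xF_i\beta_i|\le2b\nu\,x\tilde\beta_{i-1}\le x\beta_{i-1}/b$$
for nonnegative $x\in V$.

The product $\tilde A_h=\prod_i\tilde A_i$ has the form $UMU$ with $M\ge0$. Its entries are at least $\lambda^2pM\mathbf 1/S$, while $p\tilde A_h\mathbf 1=(1+\lambda)^2pM\mathbf 1$. So Lemma 8 applies with $\mu=\lambda^2/(2S)$ and yields $|Y|\le(\ln^Cb)\tilde A_h$.

Now expand $\tilde A'_h=\prod_i(\tilde A_i+\tilde E_i)$. The terms with exactly one factor $\tilde E_i$ sum to $8\omega GY$, up to an error of at most $9b^2\nu\omega G\tilde A_h$. The terms with two or more such factors contribute at most $(3b\omega G)^2\tilde A_h$. Both error bounds are at most $G\tilde A_h$. Hence, for typical $h$,
$$|\tilde A'_h-\tilde A_h|\le G(\ln^Cb)\,\tilde A_h. \tag{7}$$

*Step 4: removing the smoothing.* Define $\tilde A_h,\tilde A'_h$ by the same products for all words, and expand their $2b$ factors $U$. The terms that contain a $J$ have total coefficient $(1+\lambda)^{2b}-1\le4b\lambda$. In each term, the primed and unprimed products differ in norm by at most $bG$, by (3) and telescoping. Thus
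$$\|\tilde A-A\|_\pi\le4b\lambda,\qquad\|(\tilde A'-\tilde A)-(A'-A)\|_\pi\le4b^2\lambda G .$$

By Markov's inequality, except with probability $8b^{-7}$, the sampled entries of these two families are at most $A_h(s,s')$ and $GA_h(s,s')$ in absolute value, respectively. If $h$ is also typical, (7) gives $|\rho-1|\le G(2\ln^Cb+1)\le\frac12$. The exceptional probability is at most $9b^{-7}\le b^{-6}$. Increasing $C$ finishes the proof. □

To iterate this lemma we must recover an exponential moment. The argument is in the spirit of the John–Nirenberg inequality.

**Lemma 10** [closeness extends]. *Under the conditions of Lemma 9, with $b=2^\kappa$ a power of two, the pair is $(G\ln^Cb)$-close at depth $\min\{bm_0,m\}$.*

**Proof.** Let $\Lambda=\ln^Cb$ be the factor in Lemma 9. For $0\le l\le\kappa$, put
$$\gamma_l=\frac{(1+1/\kappa)^{-l}}{3\Lambda G},\qquad\Phi_l(\rho)=\max\{\rho,1/\rho\}^{\gamma_l}.$$
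For large $b_0$ we have $\gamma_l\ge1/(9\Lambda G)\ge1$. So $\Phi_l$ is convex and submultiplicative. We show by induction that $\mathbf E\Phi_l(\rho)\le2$ for all starting states and all plans of depth $\min\{2^lm_0,m\}$. For $l=0$ this follows from $G$-closeness.

For $l\ge1$, cut the plan after $2^{l-1}m_0$ rounds and sample the hidden state at the cut as well. Let $\rho_1,\rho_2$ be the ratios of the two parts. Matrix multiplication gives $\rho=\mathbf E[\rho_1\rho_2\mid h,s']$. By Jensen's inequality and the Markov property,
$$\mathbf E\Phi_{l-1}(\rho)\le\mathbf E\big[\Phi_{l-1}(\rho_1)\Phi_{l-1}(\rho_2)\big]\le4.$$
Split according to the event in Lemma 9, and use Hölder's inequality with exponents $1+1/\kappa$ and $\kappa+1$:
$$\mathbf E\Phi_l(\rho)\le e^{1/3}+4\,b^{-6/(\kappa+1)}\le e^{1/3}+\tfrac12\le2 .$$
For $l=\kappa$, this shows that the pair is $9\Lambda G$-close. □

The last step raises coarse closeness to high precision. Truncated expansions of matrix products serve a similar purpose in the derandomization of branching programs [19].

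**Lemma 11** [$\Delta$ small $\Rightarrow$ low degree]. *Let $0<\alpha<1$, let $T$ be large in terms of $\alpha$, and let $m\le T$. Fix an opponent $A^0$ and a plan $\pi$ of depth $m$. There are matrices $\hat A_h$ of polynomials in the entries of the $A_{ao}$, with degree bounded in terms of $\alpha$ alone, such that*
$$\Delta_m(A,A^0)\le T^{-2\alpha}\quad\Longrightarrow\quad\|A-\hat A\|_\pi\le T^{-3}.$$

**Proof.** Put $b=\lceil T^\alpha\rceil$ and $K=\lceil5/\alpha\rceil$. For $l\le\lceil1/\alpha\rceil$, we approximate on all plans of depth $\min\{b^l,m\}$ with degree at most $K^l$ and error at most
$$\delta_l=(3b)^lT^{-\alpha K}.$$
For large $T$ we have $(3b)^l\le T^2$, so $\delta_l\le T^{-3}$. For $l=0$ the matrices themselves will do.

To pass from $l$ to $l+1$, cut the plan into $b$ parts and replace each factor by its approximation. This costs at most $(1+\delta_l)^b-1\le2b\delta_l$. Write the $i$th approximation as $A^0_i+X_i$, where $X_i$ has norm at most $2T^{-2\alpha}$. Expand the product and drop all terms with more than $K$ factors $X_i$. This costs at most
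$$\sum_{j>K}(2bT^{-2\alpha})^j\le T^{-\alpha K}.$$
The total error is at most $\delta_{l+1}$, and the degree is at most $K^{l+1}$. □

**Theorem 12** [small rank]. *For every $S$ and $\varepsilon\in(0,\frac13]$, property (R) holds for all sufficiently large $T$.*

**Proof.** Suppose $m<2S$. For each number of states, the statistics are polynomials of degree at most $2S$ in the entries of $(A,p)$. They span a space of dimension at most $C\le r$.

Otherwise put $m'=\lfloor m/(2S)\rfloor$, so that $Sm'\le\lfloor m/2\rfloor$ and $m\le4Sm'$. Modify every model so that, with probability $T^{-4}$ in each round, it draws its answer and next state uniformly. Statistics of depth $m$ change by at most $2T^{-3}$. It therefore suffices to approximate those of the modified models to within $T^{-3}$. The modified matrices have entries at least $T^{-4}/C$, and the $d_{Sm'}$-diameter is at most $2T^{-\varepsilon}$.

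Let $0<\alpha<\varepsilon/(5S)$ and $\tau=T^{-5\alpha}$. Apply Lemma 7 with depth $m'$. Refine its cells by rounding the logarithms of all entries of the $A_{ao}$ down to multiples of $\tau$. For large $T$ there are at most $T^{C\alpha}$ cells, where $C$ does not depend on $\alpha$. Two models in one cell are $(C\tau,m')$-aligned and $T^{-4\alpha}$-close at depth $1$.

Choose a power of two $b\ge b_0$, independent of $T$, so large that the factor $\ln^Cb$ of Lemma 10 is at most $b^\alpha$. Apply that lemma $\lceil\log_bm'\rceil$ times. Throughout,
$$T^{-4\alpha}\le G\le T^{-4\alpha}(bT)^\alpha=b^\alpha T^{-3\alpha},$$
so its conditions hold for large $T$. By (3) and subadditivity, any two models in a cell satisfy
$$\Delta_m\le4Sb^\alpha T^{-3\alpha}\le T^{-2\alpha}.$$

By Lemma 11, on each cell every statistic is within $T^{-3}$ of a polynomial in $(A,p)$ whose degree is bounded in terms of $\alpha$. Let $\psi$ list all products of a cell indicator and a monomial of at most this degree. Its dimension is at most $C_\alpha T^{C\alpha}$, with $C_\alpha$ independent of $T$. Choose $\alpha$ such that also $C\alpha<\varepsilon$. Then the dimension is at most $r$ for large $T$. □

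## 5. Unknown Opponents and a Universal Master Algorithm

We now dispense with knowledge of $S$ and $T$. For $j\ge0$, epoch $j$ consists of rounds $2^j,\ldots,2^{j+1}-1$. We may assume $T_0\ge64$ in Theorem 5. Let $S_j$ be the largest $S\in\{3,\ldots,j\}$ with $T_0(S,1/S)\le2^j$. In epoch $j$, start *PtF* afresh with horizon $2^j$ and
$$S=S_j,\qquad\varepsilon=1/S_j,\qquad n=\lceil2^{j/3}\rceil,\qquad\eta=2^{-2j/3}.$$
If $S_j$ does not exist, play arbitrarily. Call this master *PtF*$^*$, and let $L_T$ be its cumulative loss.

**Theorem 13** [*PtF*$^*$ against any finite-state opponent]. *For every opponent, all tables, every expert $i$ and all $T$,*
$$\mathbf EL_T\le L^i_T+3(k^i+D^i)\,T^{2/3}+T^{2/3+o(1)}+C_S .$$
*The $o(1)$ term is independent of the opponent, the tables and the experts. The constant $C_S$ depends only on the size $S$ of the opponent.*

**Proof.** We have $S_j\to\infty$. So the epochs in which $S_j$ is undefined or smaller than $S$ have finite total length $C_S$. In every other epoch, complete or not, Theorem 5 bounds the regret by
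$$\big(k^i+D^i+2\lceil2^{j/S_j}\rceil^8\big)\,2^{2j/3}.$$
Sum over all $j$ with $2^j\le T$, using $\sum_j2^{2j/3}\le3T^{2/3}$. □

As in [1], we may take the programs of a universal prefix machine as experts. Each has weight $2^{-\text{length}}$ and plays a default move when it does not halt.

**Corollary 14.** *With this class, against any finite-state opponent and any tables, the regret of PtF$^*$ to a program of $\ell$ bits with recovery time $D$ is at most*
$$3(\ell+D)\,T^{2/3}+T^{2/3+o(1)}+C_S.$$

So average regret $\delta$ is reached after $O((\ell+D)^3/\delta^3)$ rounds, plus a number of rounds that does not depend on the program.

Call an opponent *silent* if $|\mathcal O|=1$. In this case an adversary may also steer the dynamics.

**Corollary 15.** *Let a silent opponent with at most $S$ states have transition matrices that depend on our move and on a public signal from a fixed finite alphabet. For every signal sequence fixed in advance, the bound of Theorem 5 holds without probing and without any bound on hitting times.*

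**Proof.** Apply Theorem 12 with pairs of a move and a signal in place of moves. All visible distances vanish, so (R) holds for the set of all models. This set contains the opponent with uniform $p$. The features can be formed after each period, when its signals are known. Lemmas 2–4 are unchanged. □

Finally, the rate is optimal, and the opponent's law cannot be allowed to vary freely. The second construction is a combination lock, as in [20].

**Proposition 16.** *Let $|\mathcal A|=2$ and $N=2^d$ with $d\ge1$.*

*(i) If $T/d$ exceeds an absolute constant, there are $N$ experts with $D^i\le1$ against Tit-for-Tat such that every master has regret $\Omega((\ln N)^{1/3}T^{2/3}/\ln T)$ for some tables.*

*(ii) Let $T=d2^d$, and allow the opponent's matrices to depend on time. There are $N$ experts such that every master has regret at least $T/4$ against some silent two-state opponent, relative to an expert with $D^i\le d$.*

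**Proof.** (i) We use the following result of Dekel et al. [5, Theorem 2]. For $u\ge6$ there is a random sequence of $u$ loss vectors in $[0,1]^2$ on which every bandit player who pays $1$ per switch has expected regret at least $u^{2/3}/(100\log_2u)$. The first round counts as a switch.

Concatenate $d$ independent such sequences $\ell'_t$ of length $u=\lfloor T/d\rfloor$. Tit-for-Tat answers $o_t=a_{t-1}$. Use the tables
$$\ell_t=\tfrac12\big(\ell'_t(a_t)+\mathbb 1[a_t\ne o_t]\big),$$
and zero tables in any remaining rounds. Let the experts be the $2^d$ move sequences that are constant on each segment, continued arbitrarily at the end. The past affects only the next round, so $D^i\le1$. Allowing for switches at the segment boundaries, the expected regret to the best expert is at least
$$\frac d2\Big(\frac{u^{2/3}}{100\log_2u}-2\Big).$$
Some fixed sequence of tables attains at least this value.

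(ii) Draw a password uniformly from $\mathcal A^d$, and divide time into cycles of $2d$ rounds. During the first half of a cycle the loss is $0$, and the state records whether the moves of this cycle have matched the password so far. During the second half the loss per round is $0$ if they all matched, and $1$ otherwise.

Take one expert for each password. The correct one has loss $0$ and recovery time at most $d$. A master tries one password in each of the $2^{d-1}$ cycles. With probability at least $\frac12$ all attempts fail, and it loses $T/2$. □

Corollary 6 and part (i) determine the minimax regret for $N$ experts with bounded recovery times against opponents of any fixed size $S\ge2$, when both players have two moves. In the range of part (i), it equals $(\ln N)^{1/3}\,T^{2/3}$ up to a factor $T^{o(1)}$.

## 6. Discussion

Against finite-state opponents, a long program is no longer exponentially expensive. An exponential cost remains in the additive constant, where it depends on the opponent. This cannot be avoided, since adding a clock turns the lock of Proposition 16 into a time-invariant opponent with $4d$ states. Our constant $C_S$ is much larger than this example requires, and we make no claim of computational efficiency. The bounds hold in expectation, and we do not know whether the factor $T^{o(1)}$ can be made polylogarithmic.

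Two extensions are open. One is whether Corollary 15 holds for opponents that are not silent. Our probing needs to choose whole plans, which is impossible if an adversary controls part of the input. The other concerns experts that read the adversarial losses. Without further assumptions, such experts can force almost linear regret [21].

Poland and Hutter also ask how a universal master, which weights strategies, relates to a Bayesian agent, which weights environments. The present algorithm uses both kinds of object. Its prior and its decisions concern strategies. The environment models supply the linear relations through which the experience of one strategy informs all others, and the true model need never be identified.
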